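# A Short Proof of the Consistency of Structure Lasso under the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structure Lasso (SLasso) learns the graph of a binary response vector $Y$ given features $X$ by penalizing overlapping groups of conditional log odds ratios. The main asymptotic theorem of Ding (2012) concerns a fixed, correctly specified model with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. It states that an irrepresentability constant $\kappa$ governs recovery of the interaction structure: $\kappa\le1$ is necessary and $\kappa<1$ is sufficient.

We obtain both directions from one equation satisfied by the estimator. The proof uses no limit distribution, epi-convergence, restricted estimator or primal-dual witness. It covers linear models under Ding's moment and differentiability conditions, and separable Reproducing Kernel Hilbert Spaces with bounded kernels. The original argument needs a boundedly invertible Hessian. We need only that the Hessian is injective and that the operator $H_{A^cA}H_{AA}^{-1}$ defining $\kappa$ is bounded, which admits infinite dimensional Sobolev spaces.

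## 1 Overview

An undirected graphical model on the nodes $\Omega=\{1,\dots,K\}$ records which components of $Y=(Y_1,\dots,Y_K)$ interact. When features are observed, each interaction is a function of $X$. Ding et al. (2011) [7] introduced SLasso to estimate these functions together with the graph. Ding (2012) [6] stated a necessary and a sufficient condition for its consistency, for linear models (Theorems 4.4 and 4.6) and for Reproducing Kernel Hilbert Spaces, or RKHS (Theorems 4.18 and 4.19). These theorems are our subject.

Conditions of this kind are known for the Lasso from Zhao and Yu (2006) [17]. For the square loss, Bach (2008, 2009) [1, 2] treated kernel groups and hierarchies, and Jenatton et al. (2011) [10] treated overlapping groups. Vaiter et al. (2014) [14] and Fadili et al. (2019) [9] gave general theories for finite dimensional least squares. Lee et al. (2015) [11] allowed smooth losses in finite dimension. None of these results covers the multivariate Bernoulli likelihood in an RKHS.

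The proofs in [6, 11, 14] follow the witness method of Wainwright (2009) [16]: a second estimator is defined on the true model, analyzed, and then shown to solve the full problem. For necessity, [6] uses a separate argument, which derives a limit distribution through epi-convergence and almost sure representation.

Our proof has two steps. We first linearize the gradient of the loss at the estimator itself, with error $o_p(\lambda_n)$. In the RKHS case a single comparison with the true function gives both this error bound and consistency in norm, with no rate of convergence and no lower bound on the curvature. We then eliminate the active block from the optimality condition. Each theorem follows from the resulting equation in a few lines.

The ingredients have precedents.

- The elimination is the Schur complement argument of van de Geer and Bühlmann (2009) [15, Lemmas 6.1 and 6.2] for the noiseless Lasso, which is the closest earlier proof.
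- The remainder bound in Lemma 3.2 is the self-concordance estimate of Bach (2010, 2014) [3, 4].
- Subtracting a subgradient from the penalty, and passing from weak to norm convergence, are standard in regularization theory. See Burger and Osher (2004) [5] and Engl et al. (1996) [8].

Our contribution is to combine the last two so that the noiseless argument applies to the likelihood in any dimension. All three steps are proved below.

Two auxiliary assertions of [6] need correction. First, Section 4.3.2 there infers that the Hessian has a bounded inverse from its strict positivity, and the theorems are stated with that inverse. The inference fails in infinite dimension, so we use a weaker hypothesis that holds whenever the bounded inverse exists. Second, Corollary 4.2 there identifies the estimated non-zero patterns with their cover almost surely. This can fail at finite $n$, and we prove the asymptotic version that the theorems require.

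Section 2 defines the model, Section 3 gives the proof, and Section 4 concludes. Appendix A contains two supplements, on unbounded features and on the non-zero patterns. Table 1.1 lists the notation. The symbols $o_p$ and $O_p$ refer to the Hilbert or operator norm.

**Table 1.1 Notations**

| Symbol | Description |
|---|---|
| $\wp(\Omega)$, $m$ | Non-empty subsets of $\Omega$, and their number $2^K-1$ |
| $\mathcal Y(y)$ | Augmented response $(y^\omega)_{\omega\in\wp(\Omega)}$, where $y^\omega=\prod_{j\in\omega}y_j$ |
| $T_v$ | The group $\{\omega\in\wp(\Omega):v\subseteq\omega\}$ |
| $\mathcal H_T$, $f^T$ | The subspace $\bigoplus_{\omega\in T}\mathcal H_\omega$, and the projection of $f$ on it |
| $p_v$, $\bar p$ | Positive penalty weights, and their sum |

## 2 The Structure Lasso Model

### 2.1 Multivariate Bernoulli Likelihood

Let each $\mathcal H_\omega\neq\{0\}$ be a separable RKHS with measurable kernel $K_\omega$, and let $\mathcal H=\bigoplus_{\omega\in\wp(\Omega)}\mathcal H_\omega$. The observations $Z(i)=(X(i),Y(i))$ are independent copies of $Z=(X,Y)$. For some $f^*\in\mathcal H$,

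$$P(Y=y\mid X=x)=\exp\{\mathcal Y(y)^Tf^*(x)-b(f^*(x))\},\qquad b(\theta)=\log\sum_{y\in\{0,1\}^K}e^{\mathcal Y(y)^T\theta}.$$

The loss is $L_Z(f)=b(f(X))-\mathcal Y(Y)^Tf(X)\ge0$, and $L_n$ is its sample average. Let $\Phi_x:\mathbb R^m\to\mathcal H$ be the adjoint of evaluation at $x$, so that $\|\Phi_x\|^2=\max_\omega K_\omega(x,x)$. Then

$$\nabla L_Z(f)=\Phi_X\big(\nabla b(f(X))-\mathcal Y(Y)\big),\qquad \nabla^2L_Z(f)=\Phi_X\nabla^2b(f(X))\Phi_X^*. \tag{2.1}$$

In particular $\mathbb E\nabla L_Z(f^*)=0$.

### 2.2 Structure Penalty and Cover

The SLasso estimator $\hat f_n$ is any measurable minimizer of

$$L_n(f)+\lambda_nJ(f),\qquad J(f)=\sum_{v\in\wp(\Omega)}p_v\|f^{T_v}\|.$$

The penalty is a norm with $(\min_vp_v)\|f\|\le J(f)\le\bar p\|f\|$. The objective is therefore convex, continuous and coercive, and has a minimizer. Since $J$ is $\bar p$-Lipschitz,

$$\|\nabla L_n(\hat f_n)\|\le\bar p\lambda_n. \tag{2.2}$$

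**Definition 2.1.** The true and estimated covers are $A=\{v:f^{*T_v}\ne0\}$ and $\hat A_n=\{v:\hat f_n^{T_v}\ne0\}$.

The edges of the graph are the pairs in $A$. Indeed, the log odds ratio of $Y_j,Y_l$ given the other nodes is $\sum_{\omega\supseteq\{j,l\}}f^{*\omega}(x)y^{\omega\setminus\{j,l\}}$, which vanishes identically exactly when $\{j,l\}\notin A$.

Split $J=J_0+J_{A^c}$ into the sums over $v\in A$ and $v\notin A$. If $v\notin A$ then $T_v\subseteq A^c$. Hence $J_{A^c}$ depends only on $f^{A^c}$ and is an equivalent norm on $\mathcal H_{A^c}$. We denote its dual norm by $\|\cdot\|_*$.

The function $J_0$ is smooth near $f^*$. Put $u_v=f^{*T_v}/\|f^{*T_v}\|$ for $v\in A$, and $u_v=0$ otherwise. Then

$$\gamma:=\nabla J_0(f^*)=\sum_vp_vu_v\in\mathcal H_A,\qquad \langle\gamma,f^*\rangle=J(f^*).$$

This is the vector $\gamma^A$ of [6].

## 3 Asymptotic Results

### 3.1 Assumptions

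Throughout, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, and one of the following holds.

**(K) Non-parametric model.** The kernels are bounded.

**(L) Linear model.** Each $\mathcal H_\omega$ consists of the affine functions on $\mathbb R^p$, with the Euclidean norm of the coefficients. The risk $\mathbb EL_Z(f)$ is finite for all $f$, and $\mathbb E\|\nabla L_Z(f^*)\|^2<\infty$. The risk is twice differentiable at $f^*$, with Hessian $\mathbb E\nabla^2L_Z(f^*)$.

Condition (L) is the setting of [6, Section 4.1 and Appendix A.4]. Condition (K) follows from the setting of [6, Section 4.3.2], where $L_Z(f)$ is bounded in $Z$ for each $f$. That makes every $f\in\mathcal H$ bounded, and the uniform boundedness principle then bounds the kernels. Linear models with bounded features also fall under (K).

Let $H=\mathbb E\nabla^2L_Z(f^*)$. In both cases we assume:

**(H)** $H$ is injective, and $H_{A^cA}=BH_{AA}$ for a bounded operator $B:\mathcal H_A\to\mathcal H_{A^c}$.

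The operator $B$ is unique, because $H_{AA}$ has dense range. Define

$$\kappa=\|B\gamma\|_*.$$

If $H$ has a bounded inverse, as in [6], then (H) holds with $B=H_{A^cA}H_{AA}^{-1}$, and $\kappa$ is the constant of [6]. Under (K), however, $H$ is compact, so a bounded inverse forces finite dimension. Condition (H) does not.

**Example 3.1.** Let $X$ have support $[-1,1]^p$, and let every $\mathcal H_\omega$ be the Sobolev space $W^{s,2}$ on this cube, with integer $s>p/2$. This space embeds in the continuous functions, is a Banach algebra, and is closed under composition with smooth maps (Taylor (2011) [13, Chapter 13]).

The matrix $V(x)=\nabla^2b(f^*(x))$ is positive definite, and $\langle g,Hh\rangle=\mathbb E\,g(X)^TV(X)h(X)$. So $H$ is injective. Pointwise multiplication by $V_{AA}^{-1}V_{AA^c}$ is a bounded operator $Q$ with $H_{AA}Q=H_{AA^c}$. Thus (K) and (H) hold for every $f^*$, with $B=Q^*$.

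### 3.2 Linearization of the Loss

Write

$$D_n(g,f)=L_n(g)-L_n(f)-\langle\nabla L_n(f),g-f\rangle\ge0,\qquad M_n=\sqrt m\max_{i\le n}\|\Phi_{X(i)}\|.$$

**Lemma 3.2.** *For all $f,g\in\mathcal H$,*

$$\|\nabla L_n(g)-\nabla L_n(f)-\nabla^2L_n(f)(g-f)\|\le M_nD_n(g,f).$$

*Proof.* The second and third derivatives of $b$ are the second and third central moments of $\mathcal Y$, and the centered vector has length at most $\sqrt m$. Hence, at every point,

$$|\nabla^3L_n[\delta,\delta,h]|\le M_n\|h\|\,\nabla^2L_n[\delta,\delta].$$

Take $\delta=g-f$, evaluate at $f+t\delta$, and integrate against $(1-t)\,dt$ over $[0,1]$. By Taylor's formula, the third derivative integrates to the inner product of $h$ with the vector in the statement. The second derivative integrates to $D_n(g,f)$. ∎

Put $\delta_n=\hat f_n-f^*$, $\xi_n=\nabla L_n(f^*)$ and $H_n=\nabla^2L_n(f^*)$. Since $\mathbb E\|\xi_n\|^2=O(1/n)$, we have $\xi_n=o_p(\lambda_n)$.

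**Lemma 3.3.** *Under the assumptions of Section 3.1,*

$$\delta_n=o_p(1)\qquad\text{and}\qquad\nabla L_n(\hat f_n)=H\delta_n+o_p(\lambda_n).$$

*Proof.* We assume (K). Case (L) is in Appendix A.1.

Let $D_n=D_n(\hat f_n,f^*)$. Comparing the objective at $\hat f_n$ and at $f^*$ gives

$$D_n/\lambda_n+J(\hat f_n)\le J(f^*)-\langle\xi_n/\lambda_n,\delta_n\rangle. \tag{3.1}$$

As $J$ is an equivalent norm and $\xi_n/\lambda_n=o_p(1)$, it follows that $\delta_n=O_p(1)$ and $D_n=O_p(\lambda_n)$.

By (2.1), $H_n$ is an average of independent operators with mean $H$ and bounded Hilbert–Schmidt norm. So $H_n-H=O_p(n^{-1/2})=o_p(\lambda_n)$. Since $M_n$ is bounded, Lemma 3.2 yields

$$\nabla L_n(\hat f_n)=H\delta_n+O(D_n)+o_p(\lambda_n). \tag{3.2}$$

With (2.2), this shows that $H\delta_n=o_p(1)$. The range of the injective self-adjoint operator $H$ is dense, and $|\langle g,\delta_n\rangle|\le\|g-Hh\|\|\delta_n\|+\|h\|\|H\delta_n\|$ for all $h$. Therefore

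$$\langle g,\delta_n\rangle=o_p(1)\quad\text{for each fixed }g\in\mathcal H. \tag{3.3}$$

Now subtract $\langle\gamma,\hat f_n\rangle=J(f^*)+\langle\gamma,\delta_n\rangle$ from both sides of (3.1):

$$D_n/\lambda_n+\sum_vp_v\big(\|\hat f_n^{T_v}\|-\langle u_v,\hat f_n\rangle\big)\le-\langle\gamma+\xi_n/\lambda_n,\delta_n\rangle=o_p(1).$$

Every term on the left is non-negative, so every term is $o_p(1)$. The first term gives $D_n=o_p(\lambda_n)$, which turns (3.2) into the required expansion. The other terms, with (3.3), give $\|\hat f_n^{T_v}\|=\|f^{*T_v}\|+o_p(1)$. Thus for each $v$,

$$\|\delta_n^{T_v}\|^2=\|\hat f_n^{T_v}\|^2-\|f^{*T_v}\|^2-2\langle f^{*T_v},\delta_n\rangle=o_p(1).$$

The groups cover $\wp(\Omega)$, so $\delta_n=o_p(1)$. ∎

### 3.3 Consistency of Graph Structure Learning

Let $g_n=\hat f_n^{A^c}$. By Lemma 3.3, the event $A\subseteq\hat A_n$ has probability tending to one, and we work on it. There $\hat A_n=A$ is equivalent to $g_n=0$. Also $J_0$ is differentiable at $\hat f_n$, so optimality reads

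$$\nabla L_n(\hat f_n)/\lambda_n+\nabla J_0(\hat f_n)+s_n=0,$$

where $s_n\in\mathcal H_{A^c}$ is a subgradient of the norm $J_{A^c}$ at $g_n$. This means that

$$\|s_n\|_*\le1,\qquad\langle s_n,g_n\rangle=J_{A^c}(g_n). \tag{3.4}$$

By Lemma 3.3 and the continuity of $\nabla J_0$ at $f^*$,

$$H\delta_n/\lambda_n+\gamma+s_n=o_p(1).$$

Apply the bounded operator $Rh=h^{A^c}-Bh^A$ to this equation. By (H), $RH$ vanishes on $\mathcal H_A$. The vectors $\delta_n$ and $R^*g_n=g_n-B^*g_n$ differ by an element of $\mathcal H_A$, so $RH\delta_n=RHR^*g_n$. We obtain

$$\boxed{\,s_n+\lambda_n^{-1}RHR^*g_n=B\gamma+o_p(1).\,} \tag{3.5}$$

**Theorem 3.4. Necessary condition.** *Under the assumptions of Section 3.1, if $\kappa>1$ then $P(\hat f_n^{A^c}=0)\to0$. In particular, $P(\hat A_n=A)\to1$ implies $\kappa\le1$.*

*Proof.* On the event $g_n=0$, (3.4) and (3.5) give $\kappa\le1+o_p(1)$. If $\kappa>1$, this inequality has probability tending to zero. ∎

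**Theorem 3.5. Sufficient condition.** *Under the assumptions of Section 3.1, if $\kappa<1$ then $P(\hat A_n=A)\to1$.*

*Proof.* Take the inner product of (3.5) with $g_n$. Since $RHR^*$ is positive semidefinite, (3.4) gives

$$J_{A^c}(g_n)\le(\kappa+o_p(1))\,J_{A^c}(g_n).$$

With probability tending to one the factor is less than one, and then $g_n=0$. ∎

### 3.4 Non-zero Patterns

The theorems of [6] also write $\hat A_n=\hat{\mathcal P}_n$, where $\hat{\mathcal P}_n=\{\omega:\hat f_n^\omega\ne0\}$. This equality can fail with positive probability.

**Example 3.6.** Take $K=2$, no features, $\lambda_n\bar p=1/6$, and the sample $(0,0),(1,1),(1,1)$. At $(f^1,f^2,f^{1,2})=(0,0,\log3)$ we have $\nabla L_n=(0,0,-1/6)$ and $\nabla J=(0,0,\bar p)$. This point is the unique minimizer, and it has an interaction without main effects.

**Proposition 3.7.** *Under the assumptions of Section 3.1, $P(\hat A_n=A,\ \hat{\mathcal P}_n\ne A)\to0$.*

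*Proof.* See Appendix A.2. ∎

Since $\hat{\mathcal P}_n=A$ always implies $\hat A_n=A$, both theorems hold with $\hat{\mathcal P}_n$ in place of $\hat A_n$. The true model need not be hierarchical.

## 4 Concluding Remarks

Both consistency conditions are contained in Equation (3.5). Setting $g_n=0$ gives the necessary one, and pairing with $g_n$ gives the sufficient one. In the RKHS case, the only probabilistic inputs to this equation are the variances of two sample means.

The conclusions extend those of [6] in two ways. When $\kappa>1$, the probability of recovery tends to zero. The theorems also apply to infinite dimensional spaces such as those of Example 3.1.

As in [6], the boundary case $\kappa=1$ is left open. We make no claim when $H_{A^cA}H_{AA}^{-1}$ is unbounded, a case that the bounded inverse in [6] also excludes.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 3.3 under (L)

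Let $d=\dim\mathcal H$ and $H_Z=\nabla^2L_Z(f^*)$. Define

$$D_Z(\delta)=L_Z(f^*+\delta)-L_Z(f^*)-\langle\nabla L_Z(f^*),\delta\rangle,\qquad \rho_Z(t)=t^{-1}\sup_{\|\delta\|\le t}\|\nabla D_Z(\delta)-H_Z\delta\|.$$

For each $Z$, $\rho_Z(t)\to0$ as $t\to0$. The function $D_Z$ is convex and non-negative, so $t\langle\nabla D_Z(\delta),h\rangle\le D_Z(\delta+th)$ for unit vectors $h$. Its maximum on $[-2t,2t]^d$ is attained at a vertex. Hence

$$\rho_Z(t)\le\operatorname{tr}H_Z+t^{-2}\sum_{\varepsilon\in\{\pm1\}^d}D_Z(2t\varepsilon).$$

The right side converges pointwise to $\operatorname{tr}H_Z+2\sum_\varepsilon\langle\varepsilon,H_Z\varepsilon\rangle$. By the second order expansion of the risk at its minimizer $f^*$, its expectation converges to the expectation of this limit. The generalized dominated convergence theorem gives $\mathbb E\rho_Z(t)\to0$.

By Markov's inequality and the law of large numbers, for each fixed $r$,

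$$\sup_{\|\delta\|\le r\lambda_n}\|\nabla L_n(f^*+\delta)-H\delta\|\le\|\xi_n\|+r\lambda_n\Big(\|H_n-H\|+\frac1n\sum_i\rho_{Z(i)}(r\lambda_n)\Big)=o_p(\lambda_n).$$

Choose $r$ so that $r$ times the least eigenvalue of $H$ exceeds $\bar p$. With probability tending to one, the outward radial derivative of $L_n$ exceeds $\bar p\lambda_n$ on the sphere $\|\delta\|=r\lambda_n$. By convexity it then does so outside the sphere as well. So (2.2) forces $\|\delta_n\|<r\lambda_n$, and both assertions follow. ∎

This argument does not use the form of the likelihood. Under (L) and (H), Theorems 3.4 and 3.5 therefore hold for any convex, twice continuously differentiable loss with $\mathbb E\nabla L_Z(f^*)=0$.

### A.2 Proof of Proposition 3.7

Fix $\omega\in A$. We show that $P(\hat A_n=A,\ \hat f_n^\omega=0)\to0$, by an argument of Littlewood–Offord type.

We use the Kolmogorov–Rogozin inequality (Rogozin (1961) [12]) in the following form. Suppose each of $N$ independent real variables has probability at most $1-\eta$ of lying in any given closed interval of length $h$. Then their sum has probability at most $C_0(\eta N)^{-1/2}$ of lying in any such interval, where $C_0$ is absolute.

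All functions and derivatives below are restricted to $\mathcal H_A$. There the objective $F=L_n+\lambda_nJ$ is smooth near $f^*$, and its Hessian does not depend on the labels.

Put $\tau_n=\lambda_n$ under (K) and $\tau_n=1$ under (L). In both cases

$$(1+M_n)/(n\tau_n^{3/2})=o_p(1). \tag{A.1}$$

Under (K) this follows from $n\lambda_n^2\to\infty$. Under (L), the bound $L_Z(f)+L_Z(-f)\ge|f^{\{1\}}(X)|$ gives $\mathbb E\|X\|<\infty$, and so $M_n=o_p(n)$.

*Step 1: Curvature.* There are a ball $U$ about $f^*$ and a constant $c>0$ such that, with probability tending to one,

$$\nabla^2F\succeq c\tau_nI\quad\text{on }U. \tag{A.2}$$

Under (K), let $\Pi_v$ be the projection on $\mathcal H_{T_v\cap A}$. The operator

$$H_{AA}+\nabla^2J(f^*)=H_{AA}+\sum_{v\in A}\frac{p_v}{\|f^{*T_v}\|}(\Pi_v-u_v\otimes u_v)$$

is positive and injective. Since $\sum_{v\in A}\Pi_v\succeq I$, it is a finite rank perturbation of an invertible operator. By the Fredholm alternative it is invertible. Now (A.2) follows from $H_n\to H$, the uniform Lipschitz continuity of the Hessians near $f^*$, and the bound $\nabla^2F\succeq\lambda_n(\nabla^2L_n+\nabla^2J)$ for $\lambda_n\le1$.

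Under (L), choose $r$ so that $\mathbb E[H_Z\mathbf 1_{\|X\|\le r}]$ is positive definite. Keep only the observations with $\|X(i)\|\le r$ in $\nabla^2F$, and use the law of large numbers and Lipschitz continuity in the same way.

We take $U$ small enough that $J$ has bounded second and third derivatives on it.

*Step 2: An approximate linear constraint.* Choose a bounded $e\in\mathcal H_\omega$ with $P(e(X)\ne0)>0$. Under (L) take $e=1$. Under (K) any non-zero element will do, because $H$ is injective.

Fix $k$, and condition on all data except the labels $y=(Y(1),\dots,Y(k))$. Suppose (A.2) holds. Let $\mathcal E$ be the set of values of $y$ for which the objective has a critical point $f_y\in U$ with $f_y^\omega=0$. Since $P(\|\delta_n\|>\epsilon)\to0$ for every $\epsilon>0$, it suffices to bound the probability of $\mathcal E$.

If $\mathcal E$ is non-empty, fix $y_0\in\mathcal E$, let $F$ use the labels $y_0$, and put $G=\nabla^2F(f_{y_0})$. Let $a\in\mathcal H_A$ minimize $\langle a,Ga\rangle$ subject to $a^\omega=e$. Then

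$$Ga\in\mathcal H_\omega,\qquad c\tau_n\|a\|^2\le\langle e,Ge\rangle\le C,$$

where $C$ denotes constants independent of $n$ and the data.

For $y\in\mathcal E$, put $\delta=f_y-f_{y_0}$. The labels enter the objective linearly, so $\nabla F(f_y)=w/n$, where

$$w=\Big(\sum_{i\le k}\Phi_{X(i)}\big[\mathcal Y(y(i))-\mathcal Y(y_0(i))\big]\Big)^A,\qquad \|w\|\le kM_k.$$

By (A.2) and convexity, both $c\tau_n\|\delta\|^2$ and $D_n(f_y,f_{y_0})$ are at most $\langle w,\delta\rangle/n$. Both are therefore at most $\|w\|^2/(cn^2\tau_n)$. Apply Lemma 3.2 to $L_n$ and Taylor's formula to $\lambda_nJ$, using $\lambda_n\le\tau_n$ for large $n$:

$$\|w/n-G\delta\|\le C(1+M_n)\|w\|^2/(n^2\tau_n).$$

Since $\delta^\omega=0$, we have $\langle a,G\delta\rangle=0$. With (A.1), for all $y\in\mathcal E$,

$$|\langle a,w\rangle|\le C(kM_k)^2(1+M_n)/(n\tau_n^{3/2})=o_p(1).$$

Thus on $\mathcal E$ the sum $\sum_{i\le k}q_i(Y(i))$, where $q_i(z)=a(X(i))^T\mathcal Y(z)$, lies in an interval of length $o_p(1)$. The interval and the functions $q_i$ are determined by the conditioning variables.

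*Step 3: Anti-concentration.* Call $i$ good if $|e(X(i))|\ge\eta$ and every label has conditional probability at least $\eta$ given $X(i)$. Fix $\eta>0$ so that this has positive probability. Let $N_k$ count the good $i\le k$.

The multilinear polynomial $q_i$ vanishes at $0$. Its coefficient of $z^\omega$ is $e(X(i))$, which by Möbius inversion is a signed sum of at most $2^K$ of its values. For good $i$, therefore, $q_i$ takes two values at least $2^{-K}\eta$ apart, each with probability at least $\eta$.

Condition also on the labels that are not good, and apply the Kolmogorov–Rogozin inequality with $h=2^{-K-1}\eta$. This gives

$$\limsup_{n\to\infty}P(\hat A_n=A,\ \hat f_n^\omega=0)\le\mathbb E\min\{1,C_0(\eta N_k)^{-1/2}\}.$$

The right side tends to zero as $k\to\infty$. A union bound over $\omega\in A$ finishes the proof. ∎
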